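# Simulation of Noisy Quantum Channels: the Error Exponent beyond the Critical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yao bounded the error exponent of entanglement-assisted channel simulation, in purified distance, from both sides. Their bounds meet up to a critical communication rate. We show that their upper bound is also attained at higher rates, for finite-dimensional channels with a positive definite Choi operator. For each such channel we give a single-letter threshold above which the bound is exact. The threshold is useful for noisy channels. It lies below the critical rate on an open set of channels, nonempty in suitable dimensions, and there the exponent is determined at all rates. In every dimension, for all channels close enough to a constant channel with full-rank output, we determine the exponent above any prescribed fraction of the max-information. In both classes, simulation with zero error is possible at every rate above the max-information, which is optimal. The single rate equal to the max-information is excluded from our exact formulas.

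**Index Terms:** quantum channel simulation, reliability function, critical rate, zero-error simulation, sandwiched Rényi information

## I. Introduction

Shared entanglement and classical messages suffice to reproduce any quantum channel $\mathcal N_{A\to B}$. By the Quantum Reverse Shannon Theorem [1], [2], the error over $n$ uses can be made to vanish once the communication rate $r$ exceeds the channel's mutual information. The reliability function $E^{\rm sim}(\mathcal N,r)$ is the best exponential rate of this decay.

Li and Yao [3] proved, for the purified distance, that
$$
E_l(r):=\tfrac12\max_{0\le s\le1}s\big(r-I_{1+s}(\mathcal N)\big)\le E^{\rm sim}(\mathcal N,r)\le\tfrac12\sup_{s\ge0}s\big(r-I_{1+s}(\mathcal N)\big)=:E_u(r),\tag{1}
$$
where $I_\alpha$ is the sandwiched Rényi information. The bounds agree up to a rate $R_{\rm critical}$. At higher rates $E_l$ is linear, whereas $E_u$ becomes infinite beyond the max-information $I_{\max}$.

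Channels with classical input have no such gap. Oufkir, Cao, Cheng and Berta [4] found the total-variation exponent of classical channels at all rates. Oufkir, Yao and Berta [5] did the same for classical-quantum channels in purified distance, and conjectured that general channels need no critical rate either. For quantum inputs, recent work gives rounding of non-signalling protocols [6], the second-order expansion [7] and the strong converse exponent [8]. None of these closes the gap in (1). The difficulty is that the sender searches exponentially many entangled pairs for a suitable one, and the search disturbs a quantum input.

In this paper, we cancel this disturbance against the noise of the target channel. Assuming a positive definite Choi operator, we obtain three results for $r\ne I_{\max}$.

1. We prove a new lower bound, which gives $E^{\rm sim}=E_u$ above a single-letter rate $R_{\rm high}$.
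2. The channels with $R_{\rm high}<R_{\rm critical}$ form an open set on which $E^{\rm sim}=E_u$ at all rates. This set contains every channel of small Kraus rank, in large dimension, followed by depolarizing noise in a specified range.
3. For any $\epsilon>0$, all channels sufficiently near a constant channel with full-rank output satisfy $E^{\rm sim}=E_u$ for $r>\epsilon I_{\max}$.

We know of no earlier exact result above the critical rate that holds on an open set of channels. We do not determine the exponent of every channel: for channels with little noise, $R_{\rm high}$ can be too large to be informative.

Several ingredients come from earlier work. Selecting one of many shared pairs underlies quantum rejection sampling [9], port-based teleportation [10] and convex splitting [11]. Correcting the signal by an operator on the input appears in [7]. Our truncation adapts smoothing by pinching [12] with universal states [13]; see also [8]. We quantify monogamy by an overlap norm, as in [14]. Mixtures turn approximate into exact classical simulation in [15], and our locality estimate is an elementary case of the principle in [16].

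Section II fixes the notation, and Section III collects the tools. Section IV states the results. Section V proves the general bounds, and Section VI treats the two classes of channels. Section VII concludes.

## II. Notation and Definitions

### A. Basic Notation

All spaces are finite-dimensional, $\log$ has base 2, and identity factors are suppressed. We write $\|\cdot\|$ for the operator norm and for the norm it induces on maps acting on operators on $RB$.

The Choi operator of $\mathcal N$ is $J=\sum_{x,y}|x\rangle\langle y|_R\otimes\mathcal N(|x\rangle\langle y|)$, with $R\cong A$. Up to an isometry on the reference, the output for a pure input is $\rho^{1/2}J\rho^{1/2}$ for some state $\rho_R$.

The fidelity $F(V_1,V_2)=\|V_1^{1/2}V_2^{1/2}\|_1$ of positive operators is monotone and jointly superadditive, and $F(aa^*,bb^*)=\|a^*b\|_1$. The purified distance $P(\mathcal M,\mathcal N)$ is the maximum of $\sqrt{1-F^2}$ between the outputs, over pure inputs with a reference. It is a metric.

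For a state $\sigma>0$ on $B$ and an operator $V$ on $RB$, put
$$
V/\sigma:=\sigma^{-1/2}V\sigma^{-1/2},\qquad \mathbb E_\sigma V:=\operatorname{Tr}_B[\sigma^{1/2}V\sigma^{1/2}].
$$
The map $\mathbb E_\sigma$ is unital and completely positive. A prime refers to a second copy $B'$ of $B$: $V'$ acts on $RB'$, and $\mathbb E'_\sigma$ removes $B'$.

### B. Quantum Entropies

For $\alpha>1$, let $Q_\alpha(\omega\|\tau)=\operatorname{Tr}(\tau^{\frac{1-\alpha}{2\alpha}}\omega\tau^{\frac{1-\alpha}{2\alpha}})^\alpha$, with value $+\infty$ unless $\operatorname{supp}\omega\subseteq\operatorname{supp}\tau$. This quantity is jointly convex, nondecreasing in $\omega$, nonincreasing in $\tau$, and nonincreasing under channels. The divergence $D_\alpha=\frac1{\alpha-1}\log Q_\alpha$ is at least the relative entropy [17]. Define
$$
I_\alpha(\mathcal N)=\max_\rho\min_\sigma D_\alpha(\rho^{1/2}J\rho^{1/2}\|\rho\otimes\sigma),\qquad 2^{I_{\max}(\mathcal N)}=\min\{\operatorname{Tr}S:J\le 1\otimes S\}.
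$$
Then $I_\alpha\le I_{\max}$. The function $\psi(s):=sI_{1+s}(\mathcal N)$ is convex and nondecreasing [3], and it is additive under tensor products of channels [18]. We take $R_{\rm critical}$ to be its left derivative at $s=1$, so $0\le R_{\rm critical}\le I_{\max}$.

Suppose $J>0$. For a state $\sigma>0$, set $X=J/\sigma$, so that $\mathbb E_\sigma X=1$. Define
$$
\phi_\sigma(\alpha)=\log\|\mathbb E_\sigma X^\alpha\|,\qquad \delta_\sigma=\lambda_{\min}(X),\qquad \Gamma_\sigma=\max_{U}\|X'^{1/2}UX^{1/2}\|^2,
$$
where $\alpha\in\mathbb R$ and $U$ ranges over unitaries on $R$. The function $\phi_\sigma$ is the one defining the geometric Rényi divergence from the constant channel $\sigma$ [19]. The number $\delta_\sigma$ is the largest weight of that constant channel inside $\mathcal N$. The number $\Gamma_\sigma$ can be far below $\|X\|^2$ because entanglement is monogamous.

We will use
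$$
0\le\psi(s)\le\phi_\sigma(1+s),\qquad \|X\|\le\Gamma_\sigma.\tag{2}
$$
For the first bound, put $\tau=\rho\otimes\sigma$ and apply the Araki–Lieb–Thirring inequality $\operatorname{Tr}(\tau^{1/2\alpha}X\tau^{1/2\alpha})^\alpha\le\operatorname{Tr}\tau X^\alpha$. The second follows from $\mathbb E'_\sigma[X^{1/2}X'X^{1/2}]=X$.

### C. Reverse Shannon Simulation of Quantum Channels

**Definition 1.** A simulation with $M$ messages is a channel $A\to B$ realized as follows. Alice measures the input together with her part of a shared state, and sends one of $M$ values. Bob applies to his part a channel depending on that value.

**Definition 2.** $P^{\rm sim}(\mathcal N,c)$ is the infimum of $P(\mathcal M,\mathcal N)$ over simulations $\mathcal M$ with at most $2^c$ messages. The reliability function is
$$
E^{\rm sim}(\mathcal N,r)=\liminf_{n\to\infty}-\tfrac1n\log P^{\rm sim}(\mathcal N^{\otimes n},nr).
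$$

This is the setting of [3]. We use the upper bound in (1) only for $r<I_{\max}$. For $r>I_{\max}$ it is infinite.

## III. Symmetry and Sequential Protocols

Suppose a finite group acts unitarily on $R$ and on $B$. Call an operator *invariant* if it commutes with the action. For $V_1,V_2\ge0$ on $RB$, define
$$
\Gamma(V_1,V_2)=\max_Z\|V_1'^{1/2}ZV_2^{1/2}\|^2,
$$
where $Z$ ranges over invariant contractions on $R$.

For $n$ channel uses the group is $S_n$. Put $g=(n+1)^{d^2}$ with $d=\max\{|A|,|B|\}$. Let $\{Q_i\}$ be the products of an isotypic projection of $R^n$ with one of $B^n$. There are at most $g$ of them. Write $\mathcal P(V)=\sum_iQ_iVQ_i$. The universal states $\zeta_{R^n}$ and $\zeta_{B^n}$ are positive combinations of isotypic projections. Every invariant state on either system is at most $g$ times the corresponding universal state [13, Lemma 1].

The next two lemmas are proved in the Appendix.

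**Lemma 3.** *The function $\Gamma$ is homogeneous, monotone and subadditive in each argument. Conjugating either argument by $Z\otimes S$, with $Z$ an invariant contraction on $R$ and $S$ any operator on $B$, multiplies $\Gamma$ by at most $\|S\|^2$. For the action of $S_n$,*
$$\Gamma(X^{\otimes n},X^{\otimes n})\le g\,\Gamma_\sigma^n.$$

**Lemma 4.** *Let $0\le\bar Y\le J^{\otimes n}$ be invariant, and let $\mu>0$. There is an invariant $Y\ge0$ such that:*

*(a) $Y\le g\mu\,1\otimes\zeta_{B^n}$ and $Y\le g\mathcal P(\bar Y)$;*

*(b) $0\le\operatorname{Tr}_{B^n}(\bar Y-Y)\le\xi_s:=g^{1+s}\mu^{-s}2^{n\psi(s)}$ for all $s>0$;*

*(c) $F(\rho^{1/2}\bar Y\rho^{1/2},\rho^{1/2}Y\rho^{1/2})\ge\operatorname{Tr}\rho Y$ for all states $\rho$ on $R^n$;*

*(d) $Y=\bar Y$ if $\mu\ge g2^{nI_{\max}}$.*

All our protocols are built from the following construction. Fix states $\zeta,\sigma>0$ on $B$, and operators $0\le H_\ell\le1$ on $RB$ for $1\le\ell\le N$. Put
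$$
K_\ell=\sqrt{1-H_\ell},\qquad \Phi_\ell(V)=\mathbb E'_\zeta[K'_\ell VK'_\ell].
$$
Each $\Phi_\ell$ is completely positive, acts only on $R$, and satisfies $\Phi_\ell(1)\le1$.

**Lemma 5.** *Let $J_1$ be the Choi operator of a simulation with $N_1$ messages. Then*
$$
J_2=\sum_{\ell=1}^N\Phi_1\cdots\Phi_{\ell-1}(\zeta^{1/2}H_\ell\zeta^{1/2})+\Phi_1\cdots\Phi_N(J_1)
$$
*is the Choi operator of a simulation with $N+N_1$ messages.*

*If $0<c<1$ and $\Theta$ is Hermitian with $\|\Theta/\sigma\|\le c/2$, then two more messages suffice to realize $(1-c)J_2-\Theta+W\otimes\sigma$ for some operator $W$ on $R$.*

*Proof.* The parties share $N$ canonical purifications of $\zeta$, called ports. Alice tests them in order. On the input and her half of port $\ell$, success has effect $H_\ell^{\mathsf T}$ and failure has Kraus operator $K_\ell^{\mathsf T}$. By the transpose identity for maximally entangled vectors, success gives a map into Bob's half with Choi operator $\zeta^{1/2}H_\ell\zeta^{1/2}$. Likewise, preceding a map by the failure operation applies $\Phi_\ell$ to its Choi operator. Bob outputs the first successful port. If there is none, they run the given simulation on the disturbed input. This realizes $J_2$.

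For the second claim, Alice follows this protocol with probability $1-c$. Otherwise she tests a single port in state $\sigma$, using $H=\frac12-\frac1c\Theta/\sigma\in[0,1]$. Success contributes $\frac c2\,1\otimes\sigma-\Theta$. On failure, Bob prepares a fresh copy of $\sigma$. ∎

We never need to compute $W$, since trace preservation determines it.

## IV. Main Results

For $J>0$, a state $\sigma>0$ and $0<t\le2$, define
$$
r_{\sigma,t}=\Big(1-\frac t2\Big)\log\Gamma_\sigma+\phi_\sigma(1+t),\qquad R_{\rm high}=\inf_{\sigma,t}\Big\{r_{\sigma,t}+\log\frac1{\delta_\sigma}\Big\}.
$$
We begin with a finite-blocklength bound.

**Theorem 6.** *Let $J>0$ and $r\ge r_{\sigma,t}$. There is a constant $C$ such that, for all $n\ge1$, $s>0$ and $u\ge0$,*
$$
P^{\rm sim}\big(\mathcal N^{\otimes n},nr+C\log(n+1)\big)\le\sqrt{2g^{2+s}}\;2^{-\frac{ns}2(r-I_{1+s})}+2^{-\frac n2[(1+u)(r-r_{\sigma,t})-\phi_\sigma(-u)]}.
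$$
*The first term can be dropped if $2^{nr}\ge g2^{nI_{\max}}$. The second can be dropped if $r\ge r_{\sigma,t}+\log(1/\delta_\sigma)$.*

**Theorem 7.** *Let $J>0$. For every $\sigma,t$ and $r>r_{\sigma,t}$,*
$$
E^{\rm sim}(\mathcal N,r)\ge\min\Big\{E_u(r),\ \tfrac12\sup_{u\ge0}\big[(1+u)(r-r_{\sigma,t})-\phi_\sigma(-u)\big]\Big\}.\tag{3}
$$
*In particular, when $r>R_{\rm high}$ and $r\ne I_{\max}$,*
$$
E^{\rm sim}(\mathcal N,r)=\tfrac12\sup_{s\ge0}s\big(r-I_{1+s}(\mathcal N)\big).\tag{4}
$$
*When $r>\max\{R_{\rm high},I_{\max}\}$, exact simulation is possible for all large $n$.*

The range in (4) can overlap the range settled in [3]. Let $\mathfrak O$ be the set of channels with $J>0$ and $R_{\rm high}<R_{\rm critical}$.

**Theorem 8.** *For fixed input and output spaces, $\mathfrak O$ is open. Every $\mathcal N\in\mathfrak O$ satisfies (4) for all $r\ge0$ with $r\ne I_{\max}$. The following channels belong to $\mathfrak O$.*

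*(i) The channel $\mathcal N(\rho)=\eta\mathcal N_0(\rho)+(1-\eta)(\operatorname{Tr}\rho)\frac1d$, where $\mathcal N_0$ is any channel on a $d$-dimensional system with $k$ Kraus operators, and*
$$25k^4/d\le\eta\le(105k^2)^{-4}.$$

*(ii) The channel $\mathcal N_1\otimes\mathcal D_d$ for all large $d$. Here $\mathcal N_1$ is any channel with positive definite Choi operator, and $\mathcal D_d$ is the channel in (i) with $\mathcal N_0=\mathrm{id}$ and $\eta=d^{-1/2}$.*

The constants in (i) are not optimized. Example 12 shows that $\mathfrak O$ is nonempty already for $d=64$. The next result holds in every dimension.

**Theorem 9.** *Fix the input and output spaces, an output state $\sigma_0>0$, and $\epsilon\in(0,1)$. The constant channel with output $\sigma_0$ has a neighborhood in which every channel satisfies (4) for all $r>\epsilon I_{\max}$ with $r\ne I_{\max}$. For these channels and $r>I_{\max}$, exact simulation is possible for all large $n$.*

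In this regime $R_{\rm critical}=O(I_{\max}^2)$, as we show in the proof. The range settled in [3] is thus a vanishing fraction of $[0,I_{\max}]$, while Theorem 9 covers all but an arbitrarily small fraction.

Duan and Winter [20] showed that the zero-error simulation rate with non-signalling assistance is $I_{\max}$. Entanglement is a special case of such assistance, so Theorems 7 and 9 imply the following.

**Corollary 10.** *Suppose that $J>0$ and $R_{\rm high}\le I_{\max}$, as holds on $\mathfrak O$, or that $\mathcal N$ is as in Theorem 9. Then the asymptotic rate of exact entanglement-assisted simulation is $I_{\max}(\mathcal N)$.*

## V. Achievability Bounds

### A. Exact Simulation in One Shot

We split the target into levels $Y_0,\dots,Y_m$ and try them from the top down. The disturbance caused by level $j$ then reaches the output only through levels $i\le j$.

**Proposition 11.** *Let $\zeta,\sigma>0$ be states, with $\zeta$ invariant. Let $Y_0,\dots,Y_m\ge0$ be invariant. Put $Y=\sum_jY_j$ and $w_j=\|\operatorname{Tr}_BY_j\|$. Suppose that $0<p\le\frac14$, $\gamma>0$, and*
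$$
\sum_{j\ge1}\operatorname{Tr}_BY_j\le\tfrac12,\qquad \operatorname{Tr}_BY\le1-p,\tag{5}
$$
$$
w_j\|Y_j/\zeta\|\le\gamma,\qquad w_j\,\Gamma(Y_j/\zeta,Y_i/\sigma)\le\gamma\quad(0\le i\le j\le m).\tag{6}
$$
*Let the integers $\kappa\ge1$ and $T\ge2$ satisfy*
$$
e^{-\kappa}\|Y_0/\sigma\|\le\frac p4,\qquad T\ge4\max_j\|Y_j/\zeta\|,\qquad T\ge256(m+1)(m+\kappa)\frac\gamma p.
$$
*Then $Y+(1-\operatorname{Tr}_BY)\otimes\sigma$ is the Choi operator of a simulation with $(m+\kappa)T+3$ messages.*

*Proof.* **The schedule.** Let $N=(m+\kappa)T$. Assign the first $T$ ports to level $m$, the next $T$ to level $m-1$, and so on. The last $\kappa T$ ports go to level 0. Write $j(\ell)$ for the level of port $\ell$, and put
$$
\tau_\ell=(1-1/T)^{\max\{0,\,\ell-1-mT\}},\qquad \Delta_\ell=\frac{\tau_\ell}TY_{j(\ell)}.
$$
Summing the geometric series gives
$$
\sum_{\ell=1}^N\Delta_\ell=Y-\tau_{N+1}Y_0,\qquad \sum_{i>\ell}\Delta_i\le\tau_{\ell+1}\sum_{j\le j(\ell)}Y_j.\tag{7}
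$$
Also $\sum_{i<\ell}\Delta_i\le\tau_\ell\sum_{j\ge1}Y_j+(1-\tau_\ell)Y$. Hence (5) yields
$$
\sum_{i<\ell}\operatorname{Tr}_B\Delta_i\le\frac{\tau_\ell}2+(1-\tau_\ell)(1-p)\le1-p-\frac{\tau_\ell}4.\tag{8}
$$

**The tests.** Write $C^{-*}=(C^{-1})^*$. Starting from $C_1=\sqrt{1-p/2}\;1_R$, define
$$
H_\ell=C_\ell^{-1}(\Delta_\ell/\zeta)C_\ell^{-*},\qquad \bar K_\ell=\mathbb E_\zeta K_\ell,\qquad C_{\ell+1}=C_\ell\bar K_\ell.
$$
We prove by induction that $C_\ell$ is an invariant contraction with
$$
C_\ell C_\ell^*\ge\tau_\ell/4\qquad(1\le\ell\le N+1).\tag{9}
$$
This is clear for $\ell=1$. Assume it up to $\ell$. Then $Z_\ell=\frac12\sqrt{\tau_\ell}\,C_\ell^{-1}$ is an invariant contraction, and
$$
H_\ell=\frac4TZ_\ell(Y_{j(\ell)}/\zeta)Z_\ell^*\le1,\qquad \|\mathbb E_\zeta H_\ell\|\le\frac{4w_{j(\ell)}}T.\tag{10}
$$
So $C_{\ell+1}$ is a well-defined invariant contraction. Decompose
$$
\Phi_\ell(V)=\bar K_\ell V\bar K_\ell+\mathcal D_\ell(V),\qquad \mathcal D_\ell(V)=\mathbb E'_\zeta[(K'_\ell-\bar K_\ell)V(K'_\ell-\bar K_\ell)].
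$$
Let $L=1-K_\ell=H_\ell^{1/2}(1+K_\ell)^{-1}H_\ell^{1/2}$. For $V\ge0$,
$$
0\le\mathcal D_\ell(V)=\mathbb E'_\zeta[L'VL']-(\mathbb E_\zeta L)V(\mathbb E_\zeta L)\le\|H_\ell'^{1/2}VH_\ell'^{1/2}\|\;\mathbb E_\zeta H_\ell.\tag{11}
$$
In particular $\mathcal D_\ell(1)\le16\gamma/T^2$, by (6) and (10). Since $\bar K_\ell^2=1-\mathbb E_\zeta H_\ell-\mathcal D_\ell(1)$, we get
$$
C_{\ell+1}C_{\ell+1}^*\ge C_\ell C_\ell^*-\operatorname{Tr}_B\Delta_\ell-16\gamma/T^2.
$$
Sum these inequalities, and use (8) and $16N\gamma/T^2\le p/16$. This gives (9) for $\ell+1$.

**The output.** For any $V$,
$$
\Phi_\ell(C_{\ell+1}^{-1}VC_{\ell+1}^{-*})=C_\ell^{-1}VC_\ell^{-*}+\mathcal D_\ell(C_{\ell+1}^{-1}VC_{\ell+1}^{-*}).
$$
Repeated use of this identity gives
$$
\Big(1-\frac p2\Big)\sum_\ell\Phi_1\cdots\Phi_{\ell-1}(\zeta^{1/2}H_\ell\zeta^{1/2})=Y-\tau_{N+1}Y_0+\Omega,
$$
where
$$
\Omega=\Big(1-\frac p2\Big)\sum_\ell\Phi_1\cdots\Phi_{\ell-1}\mathcal D_\ell\Big(C_{\ell+1}^{-1}\sum_{i>\ell}\Delta_i\,C_{\ell+1}^{-*}\Big)\ge0.
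$$
By (7), the argument of $\mathcal D_\ell$ is at most $4\sum_{j\le j(\ell)}Z_{\ell+1}Y_jZ_{\ell+1}^*$. The operator $Z_\ell^*Z_{\ell+1}$ is an invariant contraction. So for $j\le j(\ell)$, equations (6), (10) and (11) give
$$
\mathcal D_\ell\big(Z_{\ell+1}(Y_j/\sigma)Z_{\ell+1}^*\big)\le16\gamma/T^2.
$$
All the maps involved act on $R$, and therefore commute with $V\mapsto V/\sigma$. Using $\Phi_i(1)\le1$, we conclude that
$$
0\le\Omega/\sigma\le64(m+1)N\gamma/T^2\le p/4.
$$
Moreover $\tau_{N+1}\le e^{-\kappa}$, so $\Theta=\Omega-\tau_{N+1}Y_0$ satisfies $\|\Theta/\sigma\|\le p/4$. Apply Lemma 5 with $J_1=1\otimes\sigma$ and $c=p/2$. It realizes $Y+W\otimes\sigma$ for some $W$, and trace preservation forces $W=1-\operatorname{Tr}_BY$. ∎

### B. Finite-Blocklength Bound and the Reliability Function

Write $\sigma_n=\sigma^{\otimes n}$, $X_n=X^{\otimes n}$, $\mathbb E=\mathbb E_{\sigma_n}$ and $\zeta=\zeta_{B^n}$. Then $\|\mathbb EX_n^\alpha\|=2^{n\phi_\sigma(\alpha)}$, and $X_n$ has fewer than $g$ distinct eigenvalues.

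*Proof of Theorem 6.* **Reserving noise.** Put
$$
q=\tfrac12\,2^{-n(r-r_{\sigma,t})},\qquad \varepsilon=\|\mathbb E(q-X_n)_+\|,\qquad f(x)=\frac{(x-q)_+}{1+\varepsilon}.
$$
Since $(q-x)_+\le q^{1+u}x^{-u}$, we have
$$
\varepsilon\le q^{1+u}2^{n\phi_\sigma(-u)},\qquad\text{and}\quad\varepsilon=0\ \text{ if }q\le\delta_\sigma^n.\tag{12}
$$
The identity $(x-q)_+=x-q+(q-x)_+$ shows that $W^\sharp:=1-\mathbb Ef(X_n)\ge q/(1+\varepsilon)\ge q/2$. Define a channel $\mathcal N^\sharp$ by $J^\sharp/\sigma_n=f(X_n)+W^\sharp$. Then $J^\sharp\ge J^{\otimes n}/(1+\varepsilon)$, and monotonicity of the fidelity gives
$$
P(\mathcal N^\sharp,\mathcal N^{\otimes n})\le\sqrt\varepsilon.\tag{13}
$$

**The levels.** Define $x_0>1$ by $x_0^t=2\cdot2^{n\phi_\sigma(1+t)}$. Let $\Pi_0$ be the spectral projection of $X_n$ for $(0,x_0]$. Let $x_1<\dots<x_m$ be the larger eigenvalues, with projections $\Pi_j$. Then $m+1\le g$. Apply Lemma 4, with $\mu=2^{nr}$, to each
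$$\bar Y_j=\sigma_n^{1/2}f(X_n)\Pi_j\sigma_n^{1/2},$$
and call the result $Y_j$.

We check the hypotheses of Proposition 11 with $p=q/2$. By Lemma 4(b) and $f(x)\le x$,
$$
\sum_{j\ge1}\operatorname{Tr}_{B^n}Y_j\le x_0^{-t}\,\mathbb EX_n^{1+t}\le\tfrac12,\qquad \sum_{j\ge0}\operatorname{Tr}_{B^n}Y_j\le1-W^\sharp\le1-p.
$$
The same moment bound for $j\ge1$, and $w_0\le1$, give
$$
w_jx_j^t\le2\cdot2^{n\phi_\sigma(1+t)}\qquad(0\le j\le m).\tag{14}
$$

The $Q_i$ commute with $\sigma_n$. Hence Lemma 4(a) gives $Y_j/\sigma_n\le g\mathcal P(X_n)$ and $\|Y_j/\sigma_n\|\le gx_j$. Moreover $Y_j/\zeta=S(Y_j/\sigma_n)S^*$, where $S=\zeta^{-1/2}\sigma_n^{1/2}$ has $\|S\|^2\le g$. By Lemma 3, for $i\le j$,
$$
\Gamma(Y_j/\zeta,Y_i/\sigma_n)\le g^6\min\{x_j^2,\Gamma_\sigma^n\}\le g^6x_j^t\,\Gamma_\sigma^{n(1-t/2)}.
$$
The same bound holds for $\|Y_j/\zeta\|\le g^2\min\{x_j,\|X\|^n\}$, by (2) and $x_j>1$. With (14), this proves (6) for $\gamma=2g^62^{nr_{\sigma,t}}$.

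Now $\gamma/p=8g^62^{nr}$, $\|Y_j/\zeta\|\le g2^{nr}$ and $\|Y_0/\sigma_n\|\le g\|X\|^n$. We can thus take $\kappa=O(n)$ and $T\le\operatorname{poly}(n)2^{nr}$. Proposition 11 gives a simulation $\mathcal M$ using $nr+O(\log(n+1))$ bits.

**The error.** The Choi operator of $\mathcal M$ is at least $\sum_jY_j+W^\sharp\otimes\sigma_n$, while $J^\sharp=\sum_j\bar Y_j+W^\sharp\otimes\sigma_n$. By superadditivity and Lemma 4(b,c), the output fidelity for any $\rho$ is at least
$$
\sum_j\operatorname{Tr}\rho Y_j+\operatorname{Tr}\rho W^\sharp\ge1-g\xi_s.
$$
Thus $P(\mathcal M,\mathcal N^\sharp)\le\sqrt{2g\xi_s}$. Combining this with (12) and (13) proves the bound. The two terms vanish under the stated conditions by Lemma 4(d) and (12). ∎

*Proof of Theorem 7.* Apply Theorem 6 at a rate $r'\in(r_{\sigma,t},r)$. Its protocol uses at most $nr$ bits for large $n$. Take exponents, let $r'\uparrow r$, and optimize over $s$ and $u$. This gives (3).

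If $r>R_{\rm high}$, choose $\sigma,t$ and $r'<r$ with $r'>r_{\sigma,t}+\log(1/\delta_\sigma)$. The second error term is then absent, so $E^{\rm sim}\ge E_u$, and (1) gives (4). If also $r>I_{\max}$, take $r'>I_{\max}$. Both terms are then absent for large $n$. ∎

## VI. Two Classes of Noisy Channels

### A. Channels without a Critical Rate

*Proof of Theorem 8.* On $\mathfrak O$, every rate satisfies $r\le R_{\rm critical}$ or $r>R_{\rm high}$. So (4) follows from (1) and Theorem 7.

On the set $J>0$, the function $R_{\rm high}$ is an infimum of continuous functions of $J$. Each $\psi(s)$ is continuous there, by monotonicity and homogeneity of $Q_{1+s}$ in its first argument. By convexity,
$$
R_{\rm critical}=\sup_{0<t<1}\frac{\psi(1)-\psi(t)}{1-t}.\tag{15}
$$
Hence $R_{\rm critical}-R_{\rm high}$ is lower semicontinuous, and $\mathfrak O$ is open.

(i) Take $\sigma=1/d$ and $a=\eta d^2$. Let $G_1,\dots,G_k$ be the Kraus operators of $\mathcal N_0$. Its Choi operator is $VV^*$, where $V|i\rangle=\sum_x|x\rangle\otimes G_i|x\rangle$ and $\|V\|^2\le d$. Thus
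$$X=1-\eta+\eta d\,VV^*=SS^*,\qquad S=\big(\sqrt{1-\eta}\,1,\ \sqrt{\eta d}\,V\big).$$
For a unitary $U$ on $R$, the operator $V'^*UV$ is a $k\times k$ block matrix whose blocks are the contractions $G_jU^{\mathsf T}G_i^*$. Its norm is at most $k$. Bounding the four blocks of $S'^*US$ gives
$$
\sqrt{\Gamma_\sigma}\le\left\|\begin{pmatrix}1-\eta&\sqrt{(1-\eta)a}\\ \sqrt{(1-\eta)a}&\eta kd\end{pmatrix}\right\|.\tag{16}
$$
The hypothesis implies $\eta k^2\le1$ and $\eta a\ge(5k^2)^4$. All four entries are then at most $\sqrt a$, so $\Gamma_\sigma\le4a$.

Put $h=\log(1/\eta)$ and $t=h/\log a\in(0,1)$. By convexity, $(1+x)^{1+t}\le1+x(1+a)^{1+t}/a$ on $[0,a]$. Since $\mathbb E_\sigma(\eta dVV^*)=\eta$, this gives $2^{\phi_\sigma(1+t)}\le1+4\eta a^t=5$. As $\delta_\sigma\ge1-\eta$,
$$
r_{\sigma,t}+\log(1/\delta_\sigma)<\log a-\frac h2+\log21.\tag{17}
$$

For a maximally entangled input, the output of $\mathcal N_0$ has $H(RB)\le\log k$ and $H(B)\ge\log d-\log k$. Its mutual information is at least $\log(d^2/k^2)$. Monotonicity of $Q_2$ therefore gives $\psi(1)\ge\log(\eta^2d^2/k^2)=\log(\eta a/k^2)$. By (2) and (15),
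$$
R_{\rm critical}\ge\frac{\log(\eta a)-\log(5k^2)}{1-t}=\log a-\Big(1+\frac h{\log(\eta a)}\Big)\log(5k^2)\ge\log a-\log(5k^2)-\frac h4.
$$
This exceeds the right side of (17) by $h/4-\log(105k^2)\ge0$. Since (17) is strict, $\mathcal N\in\mathfrak O$.

(ii) For $\mathcal D_d$ the margin just obtained tends to infinity with $d$. Tensoring with $\mathcal N_1$ does not decrease $R_{\rm critical}$, because $\psi$ is additive. Use the reference state $\sigma_1\otimes\sigma$ for a fixed $\sigma_1>0$, and let $X_1$ be the corresponding operator for $\mathcal N_1$. Then $\phi$ and $\log(1/\delta)$ change by bounded amounts.

Finally, a unitary on $R_1R$ has $|R_1|^2$ blocks on $R$. Each is a contraction, hence a convex combination of unitaries. So $\Gamma_{\sigma_1\otimes\sigma}\le|R_1|^4\|X_1\|^2\Gamma_\sigma$. The bound (17) thus increases by at most a constant independent of $d$. ∎

### B. Very Noisy Channels

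Here we remove most of the cost $\log(1/\delta_\sigma)$ by using tests that are sums of terms acting on few channel uses. Say that an operator has *degree* at most $D$ if it is a linear combination of operators each acting on at most $D$ of the $n$ sites. Degrees are subadditive under products, and $\mathbb E$ does not increase them.

*Proof of Theorem 9.* **Parameters.** Let $\lambda=2^{I_{\max}}$, and choose a state $\sigma$ with $J\le\lambda\,1\otimes\sigma$. The difference has trace $(\lambda-1)|A|$, so $\|J-1\otimes\sigma\|\le(\lambda-1)|A|$. As $\mathcal N$ approaches the constant channel, $\lambda\to1$ and $\sigma\to\sigma_0$. Hence
$$\eta:=\|\log X\|\le C_0I_{\max}\to0,$$
where $C_0\ge1$ depends only on $|A|$ and $\sigma_0$. After replacing $\epsilon$ by $\epsilon/C_0$, it suffices to treat $r>\epsilon\eta$. The case $\eta=0$ is trivial.

Set
$$
k=\lceil12/\epsilon\rceil+2,\qquad \beta=\frac{\epsilon}{24(2k^2+1)^k},\qquad \Lambda=2^{n\eta},\qquad\theta=\Lambda^{\epsilon/6},\qquad p=\frac1{2\Lambda}.
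$$
We take $\eta$ sufficiently small in terms of $\epsilon$ alone, and then let $n\to\infty$. Operator errors are in operator norm. Note that $\Lambda^{-1}\le X_n\le\Lambda$ and $\theta^{2-k}\le\Lambda^{-2}$.

We have $\|X-1\|\le\eta$ and $\mathbb E_\sigma X=1$. The inequalities $x^\alpha\le e^{\alpha(x-1)}$ and $e^y\le1+y+y^2$ for $|y|\le1$ give
$$\mathbb E_\sigma X^\alpha\le1+\alpha^2\eta^2\qquad(0\le\alpha\le1/\eta).$$
In particular, $R_{\rm critical}\le\psi(2)\le\phi_\sigma(3)=O(I_{\max}^2)$. Taking $\alpha=\epsilon/(12\eta)$ gives
$$
\|\mathbb E[X_n1_{X_n>\theta}]\|\le\Lambda\,\theta^{-\alpha}(1+\alpha^2\eta^2)^n\le\Lambda\,2^{-n\epsilon^2/288}\le\Lambda^{-4}.\tag{18}
$$

**A part of low degree.** Put $D=\lfloor\beta n\rfloor$. For $y=\log x/\log\Lambda\in[-1,1]$, let
$$
\chi=\Pr\big[\operatorname{Bin}(D,\tfrac{1+y}2)\le\tfrac D2(1+\tfrac\epsilon4)\big].
$$
This is a polynomial in $y$ of degree at most $D$, with values in $[0,1]$. By Hoeffding's inequality, it is within $e^{-2D(\epsilon/24)^2}$ of 1 for $x\le\theta$, and equally close to 0 for $x\ge\theta^2$. Round it to these values in those two ranges, and call the result $\bar\chi$. Then $f(x)=\bar\chi x+(1-\bar\chi)\theta$ satisfies
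$$
\min\{x,\theta\}\le f(x)\le\min\{x,\theta^2\}.
$$

The degree-$D$ Taylor polynomial of $x=e^{y\ln\Lambda}$ has error at most $\Lambda(e\ln\Lambda/D)^D\le\Lambda2^{-D}$. So, for small $\eta$, the function $f$ is within $O(\Lambda^{-2})$ of a real polynomial in $y$ of degree at most $2D$. The operator $\log X_n$ has degree one, and $\mathbb Ef(X_n)=1+O(\Lambda^{-4})$ by (18). Hence there is a Hermitian $V_0$ of degree at most $2\beta n$ with
$$
V_0=\frac{f(X_n)-p}{1-p}+O(\Lambda^{-2}),\qquad \mathbb EV_0=1.\tag{19}
$$
The normalization is obtained by adding $1-\mathbb EV$ to the polynomial approximant $V$. With $G=\min\{X_n,\theta\}\ge2p$, we have $G/3\le V_0\le2\theta G$ for large $n$.

**One round of sampling.** Suppose $\mathbb EV=1$, $G/4\le V\le3\theta G$, and $V$ has degree at most $D'$, where $2k^2D'\le\epsilon n/12$. Let $T=\lceil\theta^6\rceil$. Use Lemma 5 with $nT$ ports in state $\sigma_n$, all tests equal to $H=V/T$, and $J_1=1\otimes\sigma_n$.

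Put $L=1-\sqrt{1-H}$. From $2L=H+L^2$ we get
$$
\Phi=(1-1/T)\,\mathrm{id}+\mathcal L,\qquad \mathcal L(Z)=\mathbb E'[L'ZL']-\tfrac12\{\mathbb EL^2,Z\}.
$$
Here $\|\Phi\|=1-1/T$, $\|H\|\le3\theta^{-4}$ and $\|T\mathcal L\|\le2T\|\mathbb EH^2\|\le6\theta^{-4}$. Summing the geometric series, the simulation satisfies
$$J_2/\sigma_n=(\mathrm{id}-T\mathcal L)^{-1}V+O(\theta^2e^{-n}).$$

Let $L_k$ be the degree-$k$ Taylor polynomial of $L$ in $H$. The coefficients of the full series are positive and sum to one. So $0\le L_k\le L$ and $\|L-L_k\|\le\|H\|^{k+1}$. Define $\mathcal L_k$ with $L_k$ in place of $L$, and put $\Xi=\sum_{i=1}^k(T\mathcal L_k)^i$. Since $\|T\mathcal L-T\mathcal L_k\|\le4T\|H\|^{k+2}$, the Neumann series gives
$$
J_2/\sigma_n=V+\Xi(V)+O(\Lambda^{-2}),\qquad\|\Xi\|\le12\theta^{-4}.\tag{20}
$$
The operator $\Xi(V)$ is Hermitian, and $\mathbb E\,\Xi(V)=\Xi(1)=0$. Moreover, $\Xi$ is a sum of maps $Z\mapsto S_1ZS_2$ with $\deg S_1+\deg S_2\le2k^2D'$.

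Now let $\Pi_j$ run over all eigenprojections of $X_n$, with eigenvalues $x_j$. Acting on at most $\epsilon n/12$ sites changes an eigenvalue of $\log X_n$ by at most $2\eta\cdot\epsilon n/12=\log\theta$. So $\Pi_iS_1\Pi_j=\Pi_iS_2\Pi_j=0$ unless $\theta^{-1}\le x_i/x_j\le\theta$. Within this band, the eigenvalues of $G$ also differ by a factor of at most $\theta$. Expanding $V$ into its at most $g^2$ blocks $\Pi_jV\Pi_{j'}$, we obtain
$$
\|G^{-1/2}\Xi(V)G^{-1/2}\|\le g^2\theta\,\|\Xi\|\,\|G^{-1/2}VG^{-1/2}\|\le36g^2\theta^{-2}.\tag{21}
$$

**Iteration.** For $0\le i<k$, let $\Xi_i$ be the map associated with $V_i$, and set
$$V_{i+1}=V_i-(\theta-1)\Xi_i(V_i).$$
By (21), each increment lies between $\pm36g^2\theta^{-1}G$, and $g^2/\theta\to0$. Also $\mathbb EV_i=1$ and $\deg V_i\le2\beta n(2k^2+1)^i$. By the choice of $\beta$, the assumptions of the previous step hold in all $k$ rounds. The recursion gives
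$$
V_0=\sum_{i<k}\theta^{-i}(1-\theta^{-1})\big(V_i+\Xi_i(V_i)\big)+\theta^{-k}V_k.
$$
Let Alice use the $i$th sampler with probability $\theta^{-i}(1-\theta^{-1})$. With the remaining probability $\theta^{-k}$, she tells Bob to prepare $\sigma_n$. The samplers share their ports and decoder. By (20), this mixture is a simulation with $nT+1$ messages whose Choi operator $\tilde J$ satisfies
$$
\tilde J/\sigma_n=V_0+O(\Lambda^{-2}).\tag{22}
$$

**The remaining part.** Fix $0<r'<r$. Apply Lemma 4, with $\mu=2^{nr'}$, to
$$\bar Y=\sigma_n^{1/2}\big(X_n-f(X_n)\big)\sigma_n^{1/2}.$$
The result $Y$ has $\|Y/\sigma_n\|\le g\Lambda$, and $\operatorname{Tr}_{B^n}Y\le\Lambda^{-4}$ by (18). Use Lemma 5 with $N=\lceil2g\mu\rceil$ ports in state $\zeta_{B^n}$, all tests equal to $H=(Y/\zeta_{B^n})/((1-p)N)$, and $J_1=\tilde J$.

For these tests, $\|\Phi-\mathrm{id}\|\le3\|\mathbb E_{\zeta_{B^n}}H\|\le6\Lambda^{-4}/N$. Hence $\|\Phi^\ell-\mathrm{id}\|\le6\Lambda^{-4}$ for $\ell\le N$. By (19) and (22),
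$$
(1-p)J_2/\sigma_n=Y/\sigma_n+f(X_n)-p+O(\Lambda^{-2}).
$$
For large $n$ the error has norm at most $p/2$. The second part of Lemma 5, with $c=p$, removes it. By trace preservation, the resulting Choi operator is exactly
$$
Y+(J^{\otimes n}-\bar Y)+\operatorname{Tr}_{B^n}(\bar Y-Y)\otimes\sigma_n.
$$
By Lemma 4(b,c), this channel is within purified distance $\sqrt{2\xi_s}$ of $\mathcal N^{\otimes n}$ for every $s>0$. If $r'>I_{\max}$, it equals $\mathcal N^{\otimes n}$ for large $n$, by Lemma 4(d).

The protocol uses $N+nT+3\le2^{nr}$ messages for large $n$, because $r>\max\{r',\epsilon\eta\}$. Letting $r'\uparrow r$ and using (1) completes the proof. ∎

## VII. Conclusion and Discussion

We have shown that the upper bound of Li and Yao is the reliability function at high rates, for channels with positive definite Choi operator. On the open set $\mathfrak O$ it is exact at every rate other than $I_{\max}$. There, and near constant channels with full-rank output, entanglement achieves the non-signalling zero-error rate.

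Monogamy is essential to our proof of the all-rate result. The choice $t=2$ eliminates $\Gamma_\sigma$, but then $r_{\sigma,2}\ge\psi(2)\ge R_{\rm critical}$, so it cannot place a channel in $\mathfrak O$.

Our theorems do not cover singular Choi operators. For a general channel with $J>0$, they also leave the exponent undetermined between $R_{\rm critical}$ and $R_{\rm high}$, except where (3) reaches $E_u$ or Theorem 9 applies. We make no claim that (4) holds in those cases.

## Appendix

*Proof of Lemma 3.* We have
$$\|V_1'^{1/2}ZV_2^{1/2}\|^2=\|V_2^{1/2}Z^*V_1'ZV_2^{1/2}\|=\|V_1'^{1/2}ZV_2Z^*V_1'^{1/2}\|.$$
This gives homogeneity, monotonicity and subadditivity. Conjugating $V_1$ by $Z_0\otimes S$ changes the norm to $\|V_1'^{1/2}Z_0^*S_{B'}^*ZV_2^{1/2}\|$. The factor $S_{B'}^*$ commutes to the right, and $Z_0^*Z$ is an invariant contraction. The second argument is treated in the same way.

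By Schur–Weyl duality, a permutation-invariant contraction has the form $Z=\bigoplus_\lambda Z_\lambda\otimes1$, while $U^{\otimes n}=\bigoplus_\lambda\pi_\lambda(U)\otimes1$. Let $m_\lambda=\dim\pi_\lambda$ and $h(U)=\sum_\lambda m_\lambda\operatorname{Tr}[Z_\lambda\pi_\lambda(U)^*]$. Schur orthogonality gives, for the Haar probability measure,
$$
Z=\int h(U)\,U^{\otimes n}\,dU,\qquad\int|h|^2\,dU=\sum_\lambda m_\lambda\|Z_\lambda\|_2^2\le\sum_\lambda m_\lambda^2=\binom{n+|R|^2-1}{n}\le g.
$$
Therefore $\|X_n'^{1/2}ZX_n^{1/2}\|\le\Gamma_\sigma^{n/2}\int|h|\,dU\le\sqrt g\,\Gamma_\sigma^{n/2}$. ∎

*Proof of Lemma 4.* Let $y_i$ and $z_i$ be the values of $\zeta_{R^n}$ and $\zeta_{B^n}$ on $Q_i$. Let $T_i$ be the spectral projection of $\bar Y^{1/2}Q_i\bar Y^{1/2}$ for $[0,\mu z_i]$. Put
$$
a_i=Q_i\bar Y^{1/2}T_i,\qquad b_i=Q_i\bar Y^{1/2}(1-T_i),\qquad a=\sum_ia_i,\qquad b=\sum_ib_i,\qquad Y=aa^*.
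$$
All these operators are invariant, and $a+b=\bar Y^{1/2}$.

We have $Y\le g\sum_ia_ia_i^*$. Each $a_ia_i^*$ is at most both $\mu z_iQ_i$ and $Q_i\bar YQ_i$. This proves (a). Under the hypothesis of (d), $J^{\otimes n}\le\mu\,1\otimes\zeta_{B^n}$, so every $T_i=1$.

Next, $a_ib_j^*=Q_iOQ_j$ with $O=\bar Y^{1/2}T_i(1-T_j)\bar Y^{1/2}$ invariant. Its partial trace over $B^n$ vanishes if the isotypic projections of $Q_i$ and $Q_j$ on $B^n$ differ. It also vanishes if those on $R^n$ differ, since they commute with every invariant operator on $R^n$. For $i=j$ we have $O=0$. Thus $\operatorname{Tr}_{B^n}ab^*=0$, and
$$\operatorname{Tr}_{B^n}(\bar Y-Y)=\operatorname{Tr}_{B^n}bb^*\ge0.$$
The fidelity in (c) is $\|(a+b)^*\rho a\|_1\ge|\operatorname{Tr}\rho a(a+b)^*|=\operatorname{Tr}\rho Y$.

It remains to bound $\operatorname{Tr}_{B^n}bb^*$. This operator is invariant, so its norm is attained on an invariant state and is at most $g\operatorname{Tr}\zeta_{R^n}bb^*$. With $\omega=\zeta_{R^n}^{1/2}J^{\otimes n}\zeta_{R^n}^{1/2}$,
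$$
\operatorname{Tr}\zeta_{R^n}bb^*=\sum_iy_i\operatorname{Tr}b_i^*b_i\le\sum_iy_i(\mu z_i)^{-s}\operatorname{Tr}(Q_iJ^{\otimes n}Q_i)^{1+s}=\mu^{-s}Q_{1+s}\big(\mathcal P(\omega)\|\zeta_{R^n}\otimes\zeta_{B^n}\big).
$$
Data processing lets us remove $\mathcal P$. By convexity, $\sigma\mapsto Q_{1+s}(\omega\|\zeta_{R^n}\otimes\sigma)$ has an invariant minimizer, which is at most $g\zeta_{B^n}$. By additivity of $\psi$, the minimum is at most $2^{n\psi(s)}$. The last display is therefore at most $\mu^{-s}g^s2^{n\psi(s)}$, which proves (b). ∎

**Example 12.** Consider the depolarizing channel $\rho\mapsto\eta\rho+(1-\eta)\frac1d$, with $\sigma=1/d$. The eigenvalues of $X$ are $x_+=1-\eta+\eta d^2$ and $x_-=1-\eta$, and
$$
2^{\phi_\sigma(\alpha)}=\frac{x_+^\alpha+(d^2-1)x_-^\alpha}{d^2}.
$$
By covariance, the maximally entangled input gives $\psi(s)=\phi_\sigma(1+s)$. So $R_{\rm critical}=\phi_\sigma'(2)$ and $I_{\max}=\log x_+$.

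Take $d=64$ and $\eta=1/16$. Equation (16), whose derivation holds for every $\eta$, gives $\Gamma_\sigma<326$. Also $2^{\phi_\sigma(3/2)}<1.92$. With $t=\frac12$,
$$
R_{\rm high}<7.3<7.58<R_{\rm critical}.
$$
This channel and all nearby channels, symmetric or not, lie in $\mathfrak O$. Their exact simulation rate is $I_{\max}\approx8.01$, against 12 for teleportation.

For $d=2$ and $\eta=1/10$, we have $R_{\rm critical}\approx0.066$ and $I_{\max}\approx0.379$. The choice $t=2$ gives $R_{\rm high}<0.285$. As $r\uparrow I_{\max}$, the exponent tends to $\frac12\log(4/x_+)\approx0.81$, while $E_l$ tends to about $0.17$.
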